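# On the Oscillation of the Gradient Norm Needed to Accelerate Line Search Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the gradient norm must oscillate for a line search method to be fast. The setting is the worst case over smooth strongly convex functions with large condition number $\gamma$, in unrestricted dimension. The steps lie in the span of the gradients at the iterates, and the line searches are arbitrary. Suppose that the gradient norm at an iterate may never exceed an earlier one by more than a factor $M$, where $2\le M\le\gamma^{1/4}$. Then order $(\gamma/M)^{2/3}$ iterations are necessary and sufficient to reduce the error to a fixed small fraction of the bound given by the initial gradient. The optimal count $\sqrt\gamma$ therefore requires oscillations of size $\gamma^{1/4}$. The lower bound holds even if the steps are chosen with full knowledge of the function, and it extends to Newton-type methods. For steepest descent, we show that no choice of steplengths with nonincreasing gradient norms improves on order $\gamma$.

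**Keywords:** unconstrained optimization, behavior of gradient norm, line search, quasi-Newton methods, steepest descent method, lower complexity bounds

## 1. Introduction

Nocedal, Sartenaer and Zhu [14] asked how the oscillations commonly seen in the gradient norm are connected with the conditioning of a problem and with the speed of the algorithm. Building on the work of Akaike [1], they analyzed steepest descent with exact line searches on a quadratic function. They found that, on most ill-conditioned problems, starting points that produce larger oscillations also produce faster convergence. For quasi-Newton methods, which had motivated their study, they left the question open.

In this paper we show that on nonquadratic functions a link between oscillation and speed is forced on all of these methods in the worst case, and we determine it up to constant factors. We consider the problem

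$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. We denote this class, with $n$ arbitrary, by $\mathcal F(\mu,L)$ and put $\gamma=L/\mu$. A sequence of iterates has *oscillation at most $M$* if

$$\|g^{(k)}\|\le M\|g^{(j)}\|\qquad\text{for all }j\le k.\tag{1.2}$$

Thus $M=1$ means that the gradient norms are nonincreasing. We count the iterations needed to reach

$$f(x^{(N)})-f^*\le\frac1{256}\cdot\frac{\|g^{(0)}\|^2}{2\mu}.\tag{1.3}$$

Since $f(x)-f^*\le\|g(x)\|^2/(2\mu)$, this holds once the gradient norm has been reduced by a factor of 16, or the error in $f$ by a factor of 256.

*Table 1.* Worst-case number of iterations needed by the best method to reach (1.3), up to constant factors, for large $\gamma$. The first two rows are classical [11, 12, 15]. The others are proved here.

| Functions | Steps | Oscillation allowed | Iterations |
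|---|---|---|---|
| quadratic | span of gradients | $M=1$ | $\gamma^{1/2}$ |
| $\mathcal F(\mu,L)$ | span of gradients | unrestricted | $\gamma^{1/2}$ |
| $\mathcal F(\mu,L)$ | span of gradients | $2\le M\le\gamma^{1/4}$ | $(\gamma/M)^{2/3}$ |
| $\mathcal F(\mu,L)$ | span of gradients | any fixed $M>1$ | $\gamma^{2/3}$ |
| $\mathcal F(\mu,L)$ | steepest descent | $M=1$ | $\gamma$ |

Table 1 collects the results. Function values can be made monotone at no cost in the rate [3, 7]. On quadratics the conjugate residual method [15] does the same for gradient norms. The table shows that this method has no equally fast counterpart for general strongly convex functions, whatever line or subspace search is used.

The closest earlier results concern particular methods or limited control of the steplength. Mohammadi, Samuelson and Jovanović [10] quantify the transient growth of the distance to the solution for the standard momentum methods. Lower bounds for preassigned steplengths are given in [9, 17]. Diakonikolas and Wang [6] conjectured a limit on gradient bounds that are valid at every iteration, and such limits were proved by Vernimmen and Glineur [18]. We know of no earlier bound that relates oscillation to speed when arbitrary line searches are allowed.

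We borrow several tools. Our hard functions contain a chain of variables, as in Nesterov's lower bound [12], and we track zero coordinates as in [4]. Our method is a modification of geometric descent [3] and quadratic averaging [7]. The exponent $2/3$ also appears, for a related geometric reason, in optimization with a ball oracle [5].

Section 2 specifies the methods. Section 3 proves the basic lower bound, and Section 4 shows that the oscillations must recur as the accuracy increases. Section 5 gives a matching method, and Theorem 5.3 brings these results together. Section 6 treats steepest descent, and Section 7 draws a consequence for convex functions.

**Notation.** The norm is Euclidean, $g^{(k)}=g(x^{(k)})$, and $x^*$ is the minimizer. The letters $c,C,\gamma_0$ denote positive absolute constants whose values may change between statements. Classes with the same $\gamma$ are equivalent by scaling. For $t\ge0$ we write

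$$T(t)=\max\Big\{\gamma^{1/2},\ \big(\gamma/\max\{1,t\}\big)^{2/3}\Big\}.\tag{1.4}$$

## 2. Line search methods and hidden coordinates

We call $\{x^{(k)}\}$ a *span sequence* if

$$x^{(k+1)}\in x^{(0)}+\operatorname{span}\{g^{(0)},\dots,g^{(k)}\}\qquad\text{for all }k.\tag{2.1}$$

The coefficients may depend on $f$ in any way. With any line search, steepest descent and the nonlinear conjugate gradient methods generate span sequences. So do BFGS and L-BFGS when their initial matrices are multiples of the identity.

For twice differentiable $f$ we use a larger class. A sequence is *admissible* if $x^{(k+1)}-x^{(0)}$ lies in the smallest subspace that contains $g^{(0)},\dots,g^{(k)}$ and is invariant under $\nabla^2f(x^{(0)}),\dots,\nabla^2f(x^{(k)})$. This also covers damped, regularized and truncated Newton steps.

The trial points of a line search are free. They are not counted and are not subject to (1.2), but their gradients do not enter the span. A method that builds its steps from gradients at auxiliary points must count those points as iterates.

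This freedom is what makes lower bounds difficult. A method that commits to a point before evaluating it can be trapped by changing the function just beyond the points already visited (compare [18]). A line search detects such a change and stops in front of it. We therefore need a single function that is hard even when it is completely known.

We say that coordinate $i$ is *hidden* at $x$ if $\partial_if(x)=0$ and $\partial_i\partial_jf(x)=0$ for all $j\ne i$.

**Lemma 2.1.** *In an admissible sequence with $x^{(0)}=0$, a coordinate that is hidden at $x^{(0)},\dots,x^{(k-1)}$ vanishes at $x^{(k)}$.*

**Proof:** The hyperplane on which this coordinate vanishes contains the gradients at these points and is invariant under the Hessians. □

## 3. A function on which progress requires large gradients

Let $\gamma\ge76^2$, and put $B=\lfloor\sqrt\gamma/38\rfloor\ge2$ and $\Lambda=24B^2$. Fix a $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $0\le\phi''\le1$, and $\phi''=1$ on $[1/B,\infty)$. Then $\phi'(t)\ge\max\{0,t-1/B\}$.

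The variables are $u$, $z_1,\dots,z_{2B}$, and $y_{bj}$ for $1\le b,j\le B$. Their number is $n=(B+1)^2\le\gamma$. We write $z_0=u/\sqrt B$ and define

$$W(x)=\Lambda\sum_{b=1}^{2B}\phi(z_{b-1}-z_b-d_b)+\frac\Lambda B\sum_{b,j=1}^B\phi\Big(z_b-\frac jB-\sqrt B\,y_{bj}\Big),\tag{3.1}$$

$$f(x)=\tfrac12\|x\|^2-Gu+W(x),\tag{3.2}$$

with constants $d_b$ and $G$ chosen below.

The first sum in (3.1) is a chain with slack: $z_{b+1}$ stays hidden until $z_b$ has moved some distance. Along the way $z_b$ meets $B$ walls. Each wall gives way only when its own variable $y_{bj}$ moves, and that variable is hidden until the wall has been hit.

The inequality $(a-b)^2\le2a^2+2b^2$ gives $0\preceq\nabla^2W\preceq6\Lambda I$. Hence $f\in\mathcal F(1,\gamma)$. Let

$$U=\{x: z_{B+1}=\dots=z_{2B}=0\}.$$

**Lemma 3.1.** *One can choose $d_b\in[2,4]$ and $G\in[1,36B^{3/2}]$ so that the minimizer of $f$ has $z_b^*=4(2B+1-b)$ for $0\le b\le2B$. With this choice $\|g(0)\|=G\ge u^*$, $\Lambda\phi'(4-d_{2B})=4$, and*

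$$\|x-x^*\|>G/16\qquad\text{for all }x\in U.\tag{3.3}$$

**Proof:** Define $z_b^*$ as stated and put $u^*=\sqrt B\,z_0^*\le12B^{3/2}$. By monotonicity, the equation $y=\Lambda B^{-1/2}\phi'(z_b^*-j/B-\sqrt B\,y)$ has a solution $y^*_{bj}\in[0,z_b^*/\sqrt B]$. This makes $\partial f/\partial y_{bj}$ vanish. Put

$$\tau_b=\sum_{i=b}^{2B}\Big(z_i^*+B^{-1/2}\sum_jy^*_{ij}\Big),$$

where the inner sum is empty for $i>B$. Then $\tau_{2B}=4$ and $0<\tau_b\le8B(2B+1)\le\Lambda$.

Since $\phi'(0)=0$ and $\phi'(2)\ge1$, there is $d_b\in[2,4]$ with $\Lambda\phi'(4-d_b)=\tau_b$. This makes every $\partial f/\partial z_b$ vanish. Finally, $\partial f/\partial u$ vanishes for $G=u^*+\tau_1/\sqrt B\le36B^{3/2}$.

At the origin all arguments of $\phi$ are negative, so $\|g(0)\|=G$. For $x\in U$ we have $\|x-x^*\|^2\ge16\sum_{l=1}^Bl^2\ge16B^3/3>(G/16)^2$. □

The next lemma bounds the progress of an iteration by the size of the gradient at the new iterate.

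**Lemma 3.2.** *Let $x^{(0)}=0,x^{(1)},\dots,x^{(N)}$ be points with $x^{(N)}\notin U$. Suppose that, for each $k$, every $z$ or $y$ coordinate hidden at $x^{(0)},\dots,x^{(k-1)}$ vanishes at $x^{(k)}$. Let $r_k$ be the norm of the $y$-part of $g(x^{(k)})$. Then*

$$\sum_{0<k<N}\frac1{T(r_k/G)}\ge c.\tag{3.4}$$

**Proof:** For $1\le b\le B$ let $\zeta_b^{(k)}=\min\{1,\max_{i\le k}z_b^{(i)}\}$, a number in $[0,1]$.

Suppose that $\zeta_b^{(k-1)}<1$. Consider all $z$ and $y$ coordinates with first index larger than $b$, together with those $y_{bj}$ for which $j/B>\zeta_b^{(k-1)}$. If they all vanish at $x^{(i)}$, where $i<k$, then every term of (3.1) that involves them has a negative argument, so they are hidden at $x^{(i)}$. By induction on $i$, they all vanish at $x^{(k)}$.

It follows that iteration $k$ can increase only the first $\zeta_b$ that is still below 1. Let $\delta_k\in[0,1]$ be the increase. It also follows from $x^{(N)}\notin U$ that every $\zeta_b^{(N-1)}$ equals 1. Therefore

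$$\sum_{0<k<N}\delta_k=B.\tag{3.5}$$

Suppose that $\delta_k\ge4/B$. At least $B\delta_k/4$ indices $j$ satisfy $\zeta_b^{(k-1)}<j/B\le\zeta_b^{(k-1)}+\delta_k/2$. For each of them $y^{(k)}_{bj}=0$ and $z_b^{(k)}-j/B\ge\delta_k/2$, so

$$\Big|\frac{\partial f}{\partial y_{bj}}(x^{(k)})\Big|\ge\frac\Lambda{\sqrt B}\Big(\frac{\delta_k}2-\frac1B\Big)\ge\frac{\Lambda\delta_k}{4\sqrt B}.$$

Thus $r_k^2\ge\Lambda^2\delta_k^3/64$. Since $G/\Lambda\le\frac32B^{-1/2}$, we have in all cases, including $\delta_k<4/B$,

$$\frac{\delta_k}B\le\min\Big\{B^{-1},\ 6B^{-4/3}\max\{1,r_k/G\}^{2/3}\Big\}\le\frac C{T(r_k/G)}.$$

Combining this with (3.5) gives (3.4). □

**Theorem 3.3.** *For the function (3.2), every admissible sequence that starts at the origin and reaches (1.3) satisfies*

$$\sum_{0<k<N}\frac1{T\big(\|g^{(k)}\|/\|g^{(0)}\|\big)}\ge c.\tag{3.6}$$

*In particular, if its oscillation is at most $M\ge1$, then $N\ge c\,T(M)$.*

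**Proof:** By (3.3) and strong convexity, $f-f^*>G^2/512$ on $U$. Hence $x^{(N)}\notin U$. Now apply Lemmas 2.1 and 3.2, noting that $T$ is nonincreasing. □

## 4. Repeated oscillations

Theorem 3.3 leaves open the possibility that the gradient norm rises once and then decreases smoothly. We exclude this by nesting scaled copies of (3.2). Each copy becomes visible only in a region where the gradient is small.

**Theorem 4.1.** *Let $\gamma\ge\gamma_0$ and let $S\ge1$ be an integer. There is a $C^\infty$ function $F\in\mathcal F(1/2,\gamma/2)$, in at most $(S+1)\gamma$ variables, with the following property. For every admissible sequence that starts at the origin and satisfies $\|g^{(N)}\|\le\gamma^{-2S}\|g^{(0)}\|$, there are indices $0=k_0<k_1<\dots<k_S<N$ such that*

$$\sum_{k_i<k<k_{i+1}}\frac1{T\big(\|g^{(k)}\|/\|g^{(k_i)}\|\big)}\ge c,\qquad i=0,\dots,S-1.\tag{4.1}$$

**Proof:** We keep the notation of Section 3, and let $e_u$ be the unit vector of the coordinate $u$. Thus $\nabla W(x^*)=Ge_u-x^*$.

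*Step 1: flattening $W$ near $x^*$.* Let

$$D(x)=W(x)-W(x^*)-\nabla W(x^*)^T(x-x^*).$$

Then $0\le D(x)\le3\Lambda\|x-x^*\|^2$ and $\|\nabla D\|^2\le12\Lambda D$.

Each term of (3.1) contributes a nonnegative amount to $D$. For the last link of the chain, $\phi'$ equals $4/\Lambda$ at $x^*$ and $0$ on $U$. Since $0\le\phi''\le1$, this link contributes at least $\frac\Lambda2(4/\Lambda)^2$ on $U$. Hence $D\ge\eta:=8/\Lambda$ on $U$.

Choose a $C^\infty$ function $h$ with $h'=0$ on $(-\infty,\eta/4]$, $h'=1$ on $[\eta,\infty)$, and $0\le h''\le2/\eta$. Put

$$\widetilde W(x)=h(D(x))+(Ge_u-x^*)^Tx.$$

The Hessian of $\widetilde W$ is $h'\nabla^2W+h''\nabla D\nabla D^T$, so $0\preceq\nabla^2\widetilde W\preceq30\Lambda I$. On $U$, the functions $\widetilde W$ and $W$ have the same gradient and Hessian. On the ball $\mathcal B=\{\|x-x^*\|\le1/(2\Lambda)\}$ we have $D\le\eta/4$. Thus $\mathcal B$ does not meet $U$, and $\nabla\widetilde W=Ge_u-x^*$ on $\mathcal B$.

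*Step 2: the function $F$.* Fix a smooth cutoff $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For a vector $v$ of any dimension, let $\psi(v)$ be the last coordinate of $v$ times $\chi(\|v\|)$. There is an absolute constant $A\ge2$ such that the gradient and Hessian of $\psi$ have norms at most $A/2$. Put $\sigma=1/(4A\Lambda G)$ and $G_i=\sigma^iG$.

The variable is $X=(x_0,\dots,x_S)$ with $x_i\in\mathbb R^n$, and $u_i$ is the $u$ coordinate of $x_i$. Define

$$v_i=(x_0-x^*,\ x_1-\sigma x^*,\ \dots,\ x_{i-1}-\sigma^{i-1}x^*,\ u_i),\qquad P_i(X)=-AG_i^2\,\psi\Big(\frac{v_i}{AG_i}\Big),$$

$$F(X)=\sum_{i=0}^S\Big[\tfrac12\|x_i\|^2+\sigma^{2i}\widetilde W(\sigma^{-i}x_i)+P_i(X)\Big].$$

The function $P_i$ equals $-G_iu_i$ when $\|v_i\|\le AG_i$. It vanishes, with its derivatives, outside $Q_i=\{X:\|v_i\|<2AG_i\}$. Moreover $\|\nabla P_i\|\le AG_i/2$ and $\|\nabla^2P_i\|\le1/2$.

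Suppose that $X\in Q_j$ and $i<j$. Then $\|x_i-\sigma^ix^*\|<2A\sigma G_i=\sigma^i/(2\Lambda)$, and $\|v_i\|\le\|v_j\|+\sigma^iu^*<AG_i$. Consequently

$$X\in Q_j,\ i<j\quad\Longrightarrow\quad X\in Q_i,\quad\sigma^{-i}x_i\in\mathcal B,\quad P_i=-G_iu_i\text{ near }X.\tag{4.2}$$

At any point, therefore, at most one $P_i$ has a nonzero Hessian. This gives $\frac12I\preceq\nabla^2F\preceq(30\Lambda+\frac32)I\preceq\frac\gamma2I$.

Substitution shows that the minimizer of $F$ is $(x^*,\sigma x^*,\dots,\sigma^Sx^*)$ and that $\|\nabla F(0)\|=G$.

*Step 3: the troughs.* Let $k_i$ be the first index with $X^{(k)}\in Q_i$, so that $k_0=0$. At a point outside $Q_i$ with $x_i=\dots=x_S=0$, all coordinates of these blocks are hidden. By Lemma 2.1,

$$x_i^{(k)}=\dots=x_S^{(k)}=0\qquad\text{for }k\le k_i.\tag{4.3}$$

When $x_S=0$, strong convexity and (3.3) give $\|\nabla F\|\ge\frac12\sigma^S\|x^*\|>\sigma^SG/32$. Since $\sigma\ge c\gamma^{-7/4}$, this exceeds $\gamma^{-2S}G$ for $\gamma\ge\gamma_0$. Hence $k_S<N$. Also, $0\notin\mathcal B$, so (4.2) and (4.3) give $k_i<k_{i+1}$.

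By (4.2) and (4.3), the gradient at $X^{(k_i)}$ is the sum of $\nabla P_i$ and the vector with blocks $x_l-\sigma^lx^*$ for $l<i$ and $0$ for $l\ge i$. Therefore

$$0<\|g^{(k_i)}\|\le3AG_i.\tag{4.4}$$

*Step 4: the climb after each trough.* Fix $i<S$. The points $\sigma^{-i}x_i^{(k)}$, $k\ge k_i$, start at the origin. By (4.2) they leave $U$ at some first index $N_i\le k_{i+1}$.

For $k<N_i$ we have $X^{(k)}\notin Q_{i+1}$, so the terms $P_l$ with $l>i$ vanish there together with their derivatives. The terms $P_l$ with $l\le i$ do not involve the $z$ and $y$ coordinates of $x_i$. Such a coordinate is therefore hidden for $F$ whenever it is hidden for $f$ at $\sigma^{-i}x_i^{(k)}$. The corresponding partial derivatives of $F$ are $\sigma^i$ times those of $f$.

Lemma 3.2 now applies to these points. By (4.4),

$$r_k/G\le\|g^{(k)}\|/G_i\le3A\|g^{(k)}\|/\|g^{(k_i)}\|.$$

Since $T(3At)\ge(3A)^{-2/3}T(t)$, we obtain (4.1). □

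For example, suppose that a method attains this accuracy in $O(S\sqrt\gamma\log\gamma)$ iterations, as optimal methods do. Then at least half of the $S$ intervals have length $O(\sqrt\gamma\log\gamma)$. For large $\gamma$, (4.1) forces the gradient norm to rise in each of them by a factor of order at least $\gamma^{1/4}/(\log\gamma)^{3/2}$.

## 5. A method with prescribed oscillation

We now show that the lower bound is attained by a span sequence with one line search per iteration. The method uses $\mu$ and $L$.

### 5.1. The iteration

Let $\omega=M^2-1$ satisfy $8/\gamma\le\omega\le\sqrt\gamma$. Put

$$q=\frac1\gamma,\qquad K=\Big(\frac\gamma{\omega^2}\Big)^{1/3},\qquad\epsilon=\frac12\Big(\frac\omega{\gamma^2}\Big)^{1/3}.$$

Then

$$K\ge1,\qquad qK\le\tfrac14,\qquad qK\omega=\sqrt{q/K}=2\epsilon.\tag{5.1}$$

Write $x^+=x-g(x)/L$ and $f^+(x)=f(x)-\|g(x)\|^2/(2L)$. It is standard that $f(x^+)\le f^+(x)$ and $\|g(x^+)\|\le\|g(x)\|$. Every $f\in\mathcal F(\mu,L)$ also satisfies

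$$f^+(\xi)\ge f^+(x)+g(x)^T(\xi^+-x^+)+\frac\mu2\|\xi^+-x^+\|^2\qquad\text{for all }x,\xi.\tag{5.2}$$

This is a rearrangement of the interpolation inequality [16, Theorem 4], which has the larger constant $\mu L/(L-\mu)$ in place of $\mu$.

The method stores a triple $(x,p,E)$, initially $(x^{(0)},g^{(0)},0)$. The vector $p$ is an averaged gradient, and the scalar $E$ measures its inexactness at $x$. The merit function is

$$V=\|p\|^2+2\mu KE.\tag{5.3}$$

The weight $K=1$ corresponds to the duality gap used in [3, 7]. A larger weight keeps $p$ closer to an exact gradient, which is what permits a smaller oscillation.

For $t\in[0,1]$ define

$$x_t=x^+-\frac t\mu p,\qquad g=g(x_t),\qquad s=x_t^+-x^+,\qquad\bar p=p+\mu s=(1-t)p-qg,$$

$$w=g-\bar p,\qquad\bar E=E+w^Ts,\qquad r=\bar p+Kw,$$

$$\beta(t)=\min\Big\{\frac{r^T\bar p}V,\ \frac{M^2V-\|g\|^2}{\omega V}\Big\}.$$

One iteration consists of two steps.

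1. If $\beta(0)\le1/4$, take $t=0$. Otherwise take any $t\in(0,1)$ with $0\le\beta(t)\le1/4$.
2. Replace $(x,p,E)$ by $(x_t,\ \bar p+\alpha w,\ (1-\alpha)\bar E)$, where $\alpha\in[0,1]$ minimizes the new value $V'$ of (5.3).

At $t=1$ we have $\bar p=-qg$ and $r=(K+Kq-q)g$, so $\beta(1)\le0$. Step 1 is therefore well defined by continuity. The iterates form a span sequence. If $V=0$, then $x^+=x^*$ by Lemma 5.1 below, and we take this point as the last iterate.

### 5.2. Rate of convergence

**Lemma 5.1.** *At every iteration $\bar E\ge0$, $E\ge0$ and $f(x^+)-f^*\le V/(2\mu)$. Moreover,*

$$V'\le\min\{\|g\|^2,\ (1-\epsilon)V\},\tag{5.4}$$

$$V'\le V-qK(\|g\|^2-V)\qquad\text{if }\|g\|^2\ge V.\tag{5.5}$$

**Proof:** Call a triple $(x,p,E)$ *valid* if

$$f^+(\xi)\ge f^+(x)-E+p^T(\xi^+-x^+)+\frac\mu2\|\xi^+-x^+\|^2\qquad\text{for all }\xi.\tag{5.6}$$

Taking $\xi=x$ gives $E\ge0$. Taking $\xi=x^*$ gives $f^+(x)-f^*\le E+\|p\|^2/(2\mu)\le V/(2\mu)$.

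By (5.2), the triples $(x^{(0)},g^{(0)},0)$ and $(x_t,g,0)$ are valid, and $f^+(x)\ge f^+(x_t)-g^Ts+\frac\mu2\|s\|^2$. Expanding the right hand side of (5.6) about $x_t^+$ and using this inequality shows that $(x_t,\bar p,\bar E)$ is valid. The new triple is an average of two valid triples at $x_t$, so it is valid. This proves the first assertions.

Let $P=\|\bar p\|^2$ and $\bar V=P+2\mu K\bar E\ge P$. The choices $\alpha=0$ and $\alpha=1$ give $V'\le\min\{\bar V,\|g\|^2\}$. Since $P\le\|p\|^2+2\mu\bar p^Ts$ and $\mu s=-(t\bar p+qg)/(1-t)$, we have

$$\bar V\le V+2\mu\,r^Ts=V-\frac2{1-t}\big(t\,r^T\bar p+q\,r^Tg\big).$$

If $t>0$, then $r^T\bar p\ge0$ by Step 1, and $Kg=r+(K-1)\bar p$ gives $r^Tg\ge0$. Hence, whether $t=0$ or $t>0$,

$$\bar V\le V-2q\,r^Tg.\tag{5.7}$$

Now

$$2r^Tg=(K+1)\|g\|^2+(K-1)(\|w\|^2-P)\ge K(\|g\|^2-\bar V).$$

Substituting in (5.7) gives $(1-qK)(\bar V-V)\le-qK(\|g\|^2-V)$, which proves (5.5).

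It remains to show that $V'\le(1-\epsilon)V$. Since $\beta(t)\le1/4$, either $\|g\|^2-V\ge\frac34\omega V$ or $r^T\bar p\le V/4$. In the first case, (5.5) and (5.1) give the result.

In the second case put $Y=-w^T\bar p$. Then $r^T\bar p=P-KY$, so

$$Y\ge\frac{P-V/4}K,\qquad r^Tg=P-(K+1)Y+K\|w\|^2.\tag{5.8}$$

Let $a=\sqrt{qK}$, so that $2\epsilon=a/K\le a\le1/2$. The choice $\alpha=a$ gives

$$V'\le P-2aY+qK\|w\|^2+(1-2\epsilon)(\bar V-P).$$

Put $q'=(1-2\epsilon)q\in[q/2,q]$ and $b=a-q'(K+1)$. We have $0\le b\le a$, because $q'(K+1)\le2a^2\le a$. Using (5.7) and (5.8),

$$\begin{aligned}V'&\le(1-2\epsilon)V+(2\epsilon-2q')P-2bY+(q-2q')K\|w\|^2\\&\le(1-2\epsilon)V+\frac{bV}{2K}+\frac{2q'-a}K\,P.\end{aligned}$$

Here $b/(2K)\le\epsilon$ and $2q'\le2a^2\le a$. Thus $V'\le(1-\epsilon)V$. □

**Theorem 5.2.** *Let $f\in\mathcal F(\mu,L)$ and $8/\gamma\le M^2-1\le\sqrt\gamma$. From any starting point, the method generates a span sequence with oscillation at most $M$, and*

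$$f\big((x^{(k)})^+\big)-f^*\le e^{-\epsilon k}\frac{\|g^{(0)}\|^2}{2\mu},\qquad\|g^{(k)}\|\le\sqrt e\,M\,e^{-\epsilon k/2}\|g^{(0)}\|,\tag{5.9}$$

*where $\epsilon=\frac12\big((M^2-1)/\gamma^2\big)^{1/3}$. Each line search can be completed by bisection with $O(\log\gamma)$ trial points.*

**Proof:** Let $V_k$ be the value of (5.3) at iterate $k$. By (5.4), $V_k\le e^{-\epsilon k}\|g^{(0)}\|^2$, which gives the first bound in (5.9). Also by (5.4), $V_k\le\|g^{(j)}\|^2$ for all $j\le k$.

If $t=0$ the gradient norm does not increase, and if $t>0$ then $\beta(t)\ge0$. Hence

$$\|g^{(k+1)}\|^2\le\max\{\|g^{(k)}\|^2,\ M^2V_k\}.\tag{5.10}$$

Induction on $k$ now gives (1.2).

Fix $k$ with $\Gamma=\|g^{(k)}\|^2>0$. Let $j\le k$ be the largest index with $M^2V_j\ge\Gamma$; the index $0$ has this property. For $j<i<k$ we have $V_i<\Gamma/M^2$, and backward induction in (5.10) gives $\|g^{(i+1)}\|^2\ge\Gamma$. Then (5.5) and (5.1) give $V_{i+1}\le V_i-2\epsilon\Gamma/M^2$.

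Since $V_k\ge0$, it follows that $k-j-1\le1/(2\epsilon)$. As $\epsilon\le1/2$,

$$\Gamma\le M^2e^{-\epsilon j}V_0\le e\,M^2e^{-\epsilon k}V_0.$$

This is the second bound in (5.9).

A search is needed only if $\beta(0)>1/4$, and then $\|g(x^+)\|\le M\sqrt V$. The map $t\mapsto g(x_t)$ is Lipschitz with constant $\gamma\|p\|\le\gamma\sqrt V$. Since $K$, $M$ and $1/\omega$ are at most $\gamma$, the function $\beta$ has Lipschitz constant $\gamma^{O(1)}$. Bisection therefore finds a value in $[0,1/4]$ in $O(\log\gamma)$ trials. □

### 5.3. Summary of the results

The following theorem combines the lower and upper bounds.

**Theorem 5.3.** *Let $\gamma\ge\gamma_0$ and $2\le M\le\gamma^{1/4}$, and put $T=(\gamma/M)^{2/3}$. The upper bounds below are attained by span sequences, for every $f\in\mathcal F(\mu,L)$ and every starting point. The lower bounds hold for all admissible sequences, for a suitable $C^\infty$ function in the class and a suitable starting point.*

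(i) *To reach (1.3) with oscillation at most $M$, $CT$ iterations suffice and $cT$ are necessary.*

(ii) *The estimate $\|g^{(k)}\|\le Me^{-k/\nu}\|g^{(0)}\|$ for all $k$ can be attained with $\nu=9T$, and cannot be attained with $0<\nu<cT$.*

(iii) *Let $0<\varepsilon\le1/16$. To reach $\|g^{(N)}\|\le\varepsilon\|g^{(0)}\|$ with oscillation at most $M$, $CT\log(M/\varepsilon)$ iterations suffice and $cT\big(1+\log(1/\varepsilon)/\log\gamma\big)$ are necessary.*

(iv) *On the function (3.2), an admissible sequence from the origin that reaches (1.3) in $N\le c\gamma^{2/3}$ iterations has at least $c\sqrt\gamma$ iterates with*

$$\|g^{(k)}\|\ge c\,\gamma N^{-3/2}\|g^{(0)}\|.$$

**Proof:** (i) Use Theorem 3.3 and the first bound in (5.9), taking $(x^{(k)})^+$ as the last iterate.

(ii) Run the method with $M/\sqrt e$ in place of $M$. Then $\omega\ge M^2/9$, so $\epsilon/2\ge1/(9T)$.

Conversely, the estimate implies (1.3) at $N=\lceil\nu\log(16M)\rceil$. Then (3.6) gives

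$$c\le\gamma^{-2/3}\sum_{0<k<N}\big(1+M^{2/3}e^{-2k/(3\nu)}\big)\le\gamma^{-2/3}\nu\big(\log(16M)+\tfrac32M^{2/3}\big)\le\frac{C\nu}T.$$

(iii) The upper bound follows from (5.9). For the lower bound let $S=\lfloor\log(1/\varepsilon)/(2\log\gamma)\rfloor$. Use Theorem 4.1 if $S\ge1$, and Theorem 3.3 otherwise.

(iv) Let $c_0$ be the constant in (3.6), and put $t=(c_0/2)^{3/2}\gamma N^{-3/2}$. Then $t\ge1$ when $N\le c_0\gamma^{2/3}/2$. The iterates with $\|g^{(k)}\|\le t\|g^{(0)}\|$ contribute at most $N(t/\gamma)^{2/3}=c_0/2$ to (3.6). Each of the others contributes at most $\gamma^{-1/2}$. □

Part (iv) shows that large gradients cannot be confined to a few spikes. If a method solves (3.2) in $O(\sqrt\gamma)$ iterations, then at a fixed fraction of its iterates the gradient norm is at least of order $\gamma^{1/4}$ times its initial value.

## 6. The steepest descent case

We return to the iteration

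$$x^{(k+1)}=x^{(k)}-\theta^{(k)}g^{(k)}.\tag{6.1}$$

The steplength $1/L$ gives nonincreasing gradient norms and reaches (1.3) in $O(\gamma)$ iterations. Schedules with occasional long steps reduce the dependence on $\gamma$ to about $\gamma^{0.787}$ [2]. The next result shows that every such improvement must sometimes increase the gradient norm, however the steplengths are selected.

**Theorem 6.1.** *Let $\gamma\ge120$. There are a $C^\infty$ function in $\mathcal F(\mu,\gamma\mu)$, for some $\mu>0$, and a starting point with the following property. If real steplengths in (6.1) produce nonincreasing gradient norms, then for all $k\le\gamma/6000$ we have $\|g^{(k)}\|>\frac12\|g^{(0)}\|$, and $x^{(k)}$ does not satisfy (1.3).*

**Proof:** Let $m=\lfloor\gamma/60\rfloor$ and $\mu=1/(20m)$. Choose a $C^\infty$ function $\varphi$ with $0\le\varphi''\le1$, $\varphi'=0$ on $(-\infty,0]$, and $\varphi'=16$ on $[17,\infty)$. Define

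$$f(u,y)=\frac\mu2u^2-u+\frac12\|y\|^2+\mu\sum_{j=1}^m\varphi\Big(u-j-\frac{y_j}{\sqrt\mu}\Big).$$

The Hessian lies between $\mu I$ and $3I$, and $3/\mu\le\gamma$. We start at the origin, where $\|g\|=1$. Put

$$\eta_j=y_j/\sqrt\mu,\qquad v_j=\varphi'(u-j-\eta_j),\qquad a_j=\eta_j-v_j,\qquad\rho=1-\mu u-\mu\sum_jv_j.$$

Then $\partial f/\partial u=-\rho$ and $\partial f/\partial y_j=\sqrt\mu\,a_j$.

By strong convexity, a negative steplength increases the gradient norm. So all steplengths are nonnegative. As long as $u\le m/2$, induction shows that $u$ is nondecreasing, that $\eta_j=v_j=0$ for $j\ge u$, and that $1\ge\rho\ge1-17\mu u>1/2$.

Consider a step of length $\theta$ from such an iterate, and mark the new values by primes. The variable $u$ advances by $\ell=\theta\rho$. We claim that $\ell\le24$.

Suppose that $\ell>24$, so that $\theta>3$. If $u+\ell-17\ge m$, then $a_j'=-16$ for all $j\ge u$. This gives $\|g'\|^2\ge256\mu m/2>1$, which is impossible. So we may assume that $u+\ell-17<m$.

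Let $\Delta_j=v_j'-v_j$. The argument of $v_j$ increases by $\theta(\rho+a_j)$, and $a_j'=(1-\theta)a_j-\Delta_j$. From $\rho'^2-\rho^2\ge2\rho(\rho'-\rho)$ we get

$$\frac{\|g'\|^2-\|g\|^2}\mu\ge-2\ell+\sum_jc_j,\qquad c_j=a_j'^2-a_j^2-2\rho\Delta_j.\tag{6.2}$$

There are three cases.

- If $a_j\ge0$, then $\Delta_j\ge0$ and $c_j\ge\Delta_j(4a_j+\Delta_j-2)\ge-1$.
- If $a_j<0$ and $\Delta_j\le0$, then $a_j'\ge|a_j|$ and $c_j\ge0$.
- If $a_j<0$ and $\Delta_j>0$, then $|a_j|<\rho\le1$ and $c_j\ge-33$.

Thus $c_j<0$ requires both $\Delta_j>0$ and $a_j<1$. The first condition gives $v_j<16$, hence $u-j-\eta_j<17$. The second gives $\eta_j<17$. So $u-j<34$, and the indices $j<u$ contribute at least $-34\cdot33$ to the sum in (6.2).

For $j\ge u$ we have $c_j\ge v_j'(v_j'-2)$. At least $\ell-18$ of these indices have $v_j'=16$, and hence $c_j\ge224$. At most 17 have $0<v_j'<16$, and these have $c_j\ge-1$. The rest have $c_j=0$. The right hand side of (6.2) is therefore at least

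$$-2\ell-1122-17+224(\ell-18)=222\ell-5171>0.$$

This contradiction proves the claim.

It follows that $u^{(k)}\le m/2$ for $k\le m/48$, and $m/48\ge\gamma/6000$. At these iterates $\|g^{(k)}\|\ge\rho>1/2$. At the minimizer $\rho=0$, which gives $u^*\ge4m$. Hence $f(x^{(k)})-f^*\ge\frac\mu2(7m/2)^2>1/(512\mu)$. □

## 7. Gradient norms without strong convexity

Let $f$ be convex and bounded below, with $L$-Lipschitz gradient, and put $\Delta=f(x^{(0)})-\inf f$. Steepest descent gives $\|g^{(k)}\|^2=O(L\Delta/k)$ at every iterate, and [6, 18] concern the optimality of this order. The order $1/k^2$ can be reached at one iterate fixed in advance [8]. With line searches, our results give the exact order that can hold at every iterate.

**Corollary 7.1.** (i) *There is a line search method, using only the constant $L$, that generates a span sequence with $\|g^{(k)}\|^2\le CL\Delta k^{-3/2}$ for all $k\ge1$.*

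(ii) *If $\eta_k\to0$, there are a $C^\infty$ function of this kind and a starting point for which no admissible sequence satisfies $\|g^{(k)}\|^2\le\eta_kL\Delta k^{-3/2}$ for all $k\ge1$.*

**Proof:** (i) We use regularization, as in [13]. Put $\mu_j=4^{-j}L$, $b_j=\sqrt{2\mu_j\Delta}$, and

$$F_j(x)=f(x)+\frac{\mu_j}2\|x-x^{(0)}\|^2.$$

Then $F_j\in\mathcal F(\mu_j,9L)$, and its minimizer lies within $b_j/\mu_j$ of $x^{(0)}$. Hence, for all $x$,

$$\mu_j\|x-x^{(0)}\|\le b_j+\|\nabla F_j(x)\|.\tag{7.1}$$

We have $\|\nabla F_0(x^{(0)})\|\le b_0$. If $\|\nabla F_{j-1}(x)\|\le b_{j-1}$, then (7.1) gives $\|\nabla F_j(x)\|\le3b_{j-1}=6b_j$.

In stage $j\ge1$, run the method of Section 5 on $F_j$ with $M=2$, starting from the last iterate. By (5.9), a preassigned number $O(4^{2j/3})$ of iterations gives $\|\nabla F_j\|\le b_j$. Throughout the stage $\|\nabla F_j\|\le12b_j$, so $\|g\|\le25b_j$ by (7.1). An iterate of stage $j$ has index $k\le C4^{2j/3}$, which gives the bound. Since $\nabla F_j(x^{(k)})$ lies in the span of $g^{(0)},\dots,g^{(k)}$, condition (2.1) holds.

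(ii) Take the function (3.2), for which $L=\gamma$ and $\Delta\le G^2/2$. Fix $\eta>0$, and choose $k_0$ with $\eta_k\le\eta$ for $k\ge k_0$. For large $\gamma$, the assumed bound gives (1.3) at $N=\lceil(256\eta\gamma)^{2/3}\rceil$. Then (3.6) gives

$$c\le k_0\gamma^{-1/2}+\gamma^{-2/3}\sum_{0<k<N}\big(1+(\eta\gamma)^{1/3}k^{-1/2}\big)\le k_0\gamma^{-1/2}+C\eta^{2/3}.$$

This fails when $\eta$ is small and $\gamma$ is large. □

Our lower bounds are worst-case statements. They use a dimension of order $\gamma$ or more and place no bound on third derivatives, so they do not conflict with fast local convergence. Two gaps remain. The bounds in Theorem 5.3(iii) differ by a factor of at most order $\log\gamma$. And for span sequences with exactly monotone gradient norms, we have located the complexity only between $\gamma^{2/3}$ and $\gamma$, although it is of order $\gamma^{2/3}$ for every fixed $M>1$.
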